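\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\1}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}

\title{The Statistical Cost of the Intensity Cap\\ in Exploratory Speculative Trading}
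\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the exploratory formulation of speculative trading due to \citet{ZTZ}, an agent buys and sells at rates bounded by a cap $M$, and recovering the original problem requires $M\to\infty$. We ask how fast $M$ can grow when the policy is learned from $N$ offline paths. The signal is a scalar, continuously recorded and possibly non-Markovian It\^o process, with bounded nondegenerate volatility, a growth condition on the drift and a compactly supported initial law. We prove that the backtests of \emph{all} measurable feedback policies are simultaneously accurate to order $M^{1/4}N^{-1/2}$, up to logarithmic factors. No algorithm improves this rate. For an explicit utility, any initial law with a bounded density and $M\gtrsim\ln^2N$, the minimax regret against the best feedback policy is at least of order $\min\{1,M^{1/4}N^{-1/2}\}$. The factor $M^{1/4}$ is caused by the stored entry price, and it disappears for one-off stopping with a monotone reward. In Ornstein--Uhlenbeck pairs-trading, $M=N^2$ is the threshold for consistency of the optimal backtest value, provided the initial law has a bounded density and charges the entry region.
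\end{abstract}

\section{Introduction}

Reinforcement learning (RL) offers a way to find trading rules without specifying a price model. Its continuous-time theory is largely built on the exploratory formulation of \citet{WZZ}, which was brought to optimal stopping by \citet{Dong} and \citet{Dai}. In that approach a stop-or-continue decision is replaced by a stopping rate, which is easier to learn.

\citet{ZTZ} develop this idea for a round-trip trade. Their agent enters at a rate that depends on the current signal, stores the entry price, and exits at a rate that depends on both. The rates are capped by $M$ and randomized at a temperature $\eta$. For a $\kappa$-H\"older utility they bound the loss of value by $C(M^{-\kappa/2}+M^2|\eta\ln\eta|)$, and they train policies on $N$ offline paths. Since $\eta$ is free, this bound suggests taking $M$ as large as one likes. It does not involve $N$.

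We show that the data limit the cap, and we find the limit up to logarithmic factors. The cap acts as a bandwidth. An agent who stops at rate at most $M$ cannot fix the execution price more finely than about $M^{-1/2}$. The entry price can therefore carry one of about $\sqrt M$ labels into the exit decision, and a separate exit rule can be fitted to each label. We prove that this mechanism is unavoidable and that it accounts for the whole polynomial dependence on $M$. The results hold for the scalar It\^o signals of Assumption~\ref{ass}.

\begin{itemize}
\item \textbf{Upper bounds.} The expected backtest error, maximized over all Borel feedback policies, is at most $C\ln^{11}(3MN)\,M^{1/4}N^{-1/2}$ (Theorem~\ref{thm:upper}). No smoothness, parametrization or entropy penalty is imposed on the policy. The theorem gives a finer rate for each initial law. For one-off stopping with a monotone reward, the bound is $C\ln^{14}(3MN)\,N^{-1/2}$ (Theorem~\ref{thm:oneoff}).

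\item \textbf{Lower bounds.} For an explicit utility and $M\ge C\ln^2(3N)$, the rate of Theorem~\ref{thm:upper} is minimax optimal up to the logarithmic factor, for every initial law (Theorem~\ref{thm:lower}). If that law has a bounded density, no algorithm has uniformly vanishing regret unless $M=o(N^2)$. With a deterministic start and $M\ge CN^2$, the minimax regret is still at least $c\min\{1,\sqrt{\ln M/N}\}$. The hard signals are not Markov.

\item \textbf{Pairs-trading.} The same threshold appears in the Markovian example of \citet{ZTZ}, for initial laws with a bounded density that charge the entry region. The optimal backtest value is consistent if $M\to\infty$ with $M\le N^{2-\varepsilon}$, and it is asymptotically too high if $M/N^2\to\infty$ (Theorem~\ref{thm:OU}).
\end{itemize}

We now turn to related work. The convergence results of \citet{Dong}, \citet{Dai}, \citet{ZTZ} and \citet{CFL} concern the approximation error of a regularized stopping problem. The closest statistical results are in discrete time. \citet{Bel} and \citet{Bayer} analyze empirical optimization of stopping rules under metric entropy conditions on the policy class. \citet{GM} bound the Rademacher complexity of randomized linear policies by a contraction argument. \citet{RS} prove generalization bounds in terms of the complexity of the hypothesis space. They also show that rich feedback classes \emph{overlearn}: the observed state identifies the training path, so the trained policy anticipates it. Theorem~\ref{thm:OU}(b) is an instance of their mechanism. Our upper bounds differ from these results in needing no restriction on the policy beyond the cap, and the resulting dependence on the cap is shown to be optimal.

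The reason that no restriction is needed is local time. Its power to replace entropy conditions was shown by \citet{vVvZ} for linear functionals of one ergodic diffusion. Our functionals are nonlinear, and their exponents can be of order $M$. We control them through a partition of the price axis adapted to the policy, an idea borrowed from the study of Schr\"odinger operators \citep{Fef}. The lower bound uses Assouad's method \citep{Tsy}.

Section~\ref{sec:upper} sets up the learning problem and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:OU} treats pairs-trading, and Section~\ref{sec:concl} concludes. The appendix contains the longer technical proofs.

\section{Speculative trading with offline paths}\label{sec:upper}

\subsection{Feedback policies and backtests}

Fix a discount rate $\rho>0$ and a constant $K\ge1$. Let $G(p,b)$ be the reward for selling at $p$ after buying at $b$.

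\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item The signal satisfies $dP_t=\mu_t\,dt+\sigma_t\,dW_t$, where $W$ is a Brownian motion and $\mu,\sigma$ are progressively measurable, with
\[
K^{-1}\le\sigma_t\le K,\qquad |\mu_t|\le K(1+|P_t|),\qquad \mu_t\operatorname{sgn}(P_t)\le K.
\]
\item The law $\lambda$ of $P_0$ is supported in $[-K,K]$.
\item $G$ is Borel and $|G(p,b)|\le K(1+|p|+|b|)$.
\end{enumerate}
\end{assumption}

Write $\mathcal Q(\lambda)$ for the set of such signal laws. It allows path-dependent drift and stochastic volatility, and for large $K$ it contains any given Ornstein--Uhlenbeck (OU) dynamics. Degenerate and unbounded volatilities are excluded. The reward $G(p,b)=U(\gamma p-\iota b-\Psi-R)$ of \citet{ZTZ}, with a H\"older utility $U$, satisfies part 3 for large $K$.

For $M\ge1$, let $\cU_M$ be the set of pairs $u=(\alpha,\beta)$ of Borel maps $\alpha:\R\to[0,M]$ and $\beta:\R^2\to[0,M]$. Let $E^a,E^b$ be independent $\mathrm{Exp}(1)$ seeds, independent of the signal's filtration. The entry time, entry price and exit time are
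\[
\tau=\inf\Big\{t:\int_0^t\alpha(P_s)ds\ge E^a\Big\},\quad B=P_\tau,\quad
\nu=\inf\Big\{t\ge\tau:\int_\tau^t\beta(P_s,B)ds\ge E^b\Big\}.
\]
Let $\E^\circ$ denote the average over the seeds with the signal held fixed. Given independent paths $P^1,\dots,P^N$ with law $Q$, the pathwise payoff, the value and the \emph{backtest} of $u$ are
\[
\Phi^u=\E^\circ\big[e^{-\rho\nu}G(P_\nu,B)\1_{\{\nu<\infty\}}\big],\qquad J_Q(u)=\E\,\Phi^u,\qquad
\widehat J_N(u)=\frac1N\sum_{i=1}^N\Phi^u(P^i).
\]

\begin{remark}
In the exploratory dynamics of \citet{ZTZ}, a probability measure over intensities acts only through its mean. Hence the trading performance of a Gibbs policy, at any temperature and for any critic, equals $J_Q(u)$ for some $u\in\cU_M$.
\end{remark}

Divide the price axis into bins $\Delta_j=[jM^{-1/2},(j+1)M^{-1/2})$ and put
\begin{equation}\label{eq:r}
\lambda_j=\lambda(\Delta_j),\qquad r=r_{N,M}(\lambda)=\sum_{j\in\mathbb Z}\min\big\{\lambda_j,\sqrt{\lambda_j/N}\big\},\qquad \Lambda=\ln(3MN).
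\end{equation}
In this section and the appendix, $c$, $C$ and $C_i$ are positive constants that depend only on $K$ and $\rho$. Since $\lambda_j\le1$, and by Cauchy--Schwarz,
\[
N^{-1/2}\le r\le CM^{1/4}N^{-1/2}.
\]
A point mass has $r=N^{-1/2}$. If $\lambda$ has a density bounded by $K$, then $r\ge\min\{1,M^{1/4}(KN)^{-1/2}\}$.

Let $L^x$ be the semimartingale local time of $P$. Set $\ell^x_t=\int_0^t\sigma_s^{-2}dL^x_s$ and $\ell^x_{s,t}=\ell^x_t-\ell^x_s$. The map $t\mapsto\ell^x_t$ is continuous and grows only when $P_t=x$. The occupation formula \citep[Chapter VI]{RY} says that, almost surely, for all Borel $F\ge0$,
\begin{equation}\label{eq:occ}
\int_0^\infty F(t,P_t)\,dt=\int_\R\int_0^\infty F(t,x)\,d\ell^x_t\,dx.
\end{equation}

\subsection{Error estimate of the backtest}

We first localize the problem. Let $\Theta_x=\inf\{t:|P_t|\ge x\}$. For small $c$, the process $e^{-\rho t/2}\cosh(cP_t)$ is a supermartingale, so
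\begin{equation}\label{eq:exit}
\E e^{-\rho\Theta_x/2}\le Ce^{-cx},\qquad x\ge K.
\end{equation}
In particular $\sup_te^{-\rho t/2}(1+\sup_{s\le t}|P_s|)$ is integrable. By \eqref{eq:occ} and dominated convergence, $\Phi^u$ is continuous under almost everywhere convergence of $(\alpha,\beta)$. All suprema over policies may therefore be taken over a countable dense family of step functions. We do so in this section, and then $\beta(\cdot,b)$ takes only finitely many forms as $b$ varies.

Put $\delta=(3MN)^{-1}$, $\bar M=M+\rho$, $H=\lceil C_1\Lambda\rceil>K$ and $\Theta=\Theta_H$. For large $C_1$, \eqref{eq:exit} gives
\begin{equation}\label{eq:local}
\Pb\big(E^a+E^b\ge\rho\Theta\big)\le\delta,\qquad
K\sum_{i\ge0}(3+2H+2i)\,\E e^{-\rho\Theta_{H+i}}\le\delta.
\end{equation}
By the second inequality, replacing $G$ with $G\1_{[-H,H]^2}$ changes $\sup_u|\widehat J_N(u)-J_Q(u)|$ by at most $2\delta$ in expectation.

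A \emph{rate} is a Borel map $a:\R\to[\rho,\bar M]$. Its stopping time is $\zeta=\inf\{t:\int_0^ta(P_s)ds\ge E^a\}$, and we write $a(I)=\int_Ia$. Set
\[
\bar\mu=K(1+H),\qquad \bar h=1/\lceil4K^2\bar\mu+\sqrt\rho\,\rceil,\qquad \epsilon=\bar h/\lceil\sqrt{\bar M}\,\rceil.
\]
A closed interval $I\subset[-H,H]$ with distinct endpoints in $\epsilon\mathbb Z$ is \emph{light} for $a$ if $|I|\le\bar h$ and $|I|\,a(I)\le1$. Every such interval of length $\epsilon$ is light. Starting from $-H$, repeatedly take the longest light interval. This divides $[-H,H]$ into the \emph{cells} of $a$, and the union of two adjacent cells is never light.

The \emph{envelope} of a finite family $\cI$ of light intervals is $w=\sum_{I\in\cI}w_I\1_I$, where $w_I$ is the least integer power of $2$ with $w_I\ge C_2\Lambda/a(I)$. Define the event
\[
\cG_w(s,t)=\Big\{\ell^{P_t}_{s,t}\le w(P_t),\quad \int_\R(\ell^x_{s,t}-w(x))^+dx\le\delta\Big\}.
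\]
The next two lemmas say that before stopping, a path spends little time in each cell and crosses few cells. They use only part 1 of Assumption~\ref{ass}, and $P_0$ may have any law on $[-H,H]$.

\begin{lemma}\label{lem:env}
Let $w$ be the envelope of $\cI$ and let $S=\bigcup\cI$. For large $C_2$,
\[
\int_S\E(\ell^x_{\zeta\wedge\Theta}-w(x))^+dx\le\delta^2,\qquad
\Pb\big(\zeta<\Theta,\ P_t\in S\text{ for all }t\le\zeta,\ \cG_w(0,\zeta)^c\big)\le C/N.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:env}. \end{proof}

\begin{lemma}\label{lem:cross}
Let $k=2\lceil C_3\Lambda^2\rceil$ with $C_3$ large, and let $[x,x']$ be a union of $k$ consecutive cells of $a$. Let $\zeta'$ be the stopping time of any rate that equals $a$ on $[x,x']$. Then $P$ visits both $x$ and $x'$ by time $\zeta'\wedge\Theta$ with probability at most $\delta$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:cross}. \end{proof}

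We enlarge $C_3$ so that $k\ge2H/\bar h$ and $k\ge M^{-1/2}/\epsilon+3$. Let $\cW$ be the set of envelopes with at most $4k$ intervals, over all rates. Each interval and its height can be chosen in at most $e^{C\Lambda}$ ways. Hence, if $w\in\cW$ is built from the rate $a$,
\begin{equation}\label{eq:W}
\ln|\cW|\le C\Lambda^3,\qquad \int w\le e^{C\Lambda},\qquad \int aw\le D:=8C_2\Lambda k\le C\Lambda^3.
\end{equation}

A \emph{pair} $(a_0,a_1)$ consists of a rate $a_0$ and a Borel family of rates $a_1(\cdot,b)$ taking finitely many forms. It defines $\bar\tau,\bar B,\bar\nu$ in the same way as $(\alpha,\beta)$ defines $\tau,B,\nu$. Note that $\bar\nu\le(E^a+E^b)/\rho$.

\begin{definition}
A pair is \emph{tame} if there are $w^{\rm in}\in\cW$ and a Borel map $b\mapsto w^b\in\cW$ such that $\int a_0w^{\rm in}\le D$, $\int a_1(\cdot,b)w^b\le D$ for all $b$, and
\[
\Pb\big(\cG_{w^{\rm in}}(0,\bar\tau)\cap\cG_{w^{\bar B}}(\bar\tau,\bar\nu)\big)\ge1-C_4/N.
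\]
\end{definition}

\begin{lemma}\label{lem:tame}
For large $C_4$, a pair is tame if either (i) $\lambda$ is supported in one bin, or (ii) $[-H,H]$ is a union of at most $4k$ intervals that are light for $a_0$.
\end{lemma}
\begin{proof}
In case (i), the bin meets at most $k$ cells of $a_0$. Let $\cI$ consist of these cells and the next $k$ on each side, or all remaining cells if there are fewer. By Lemma~\ref{lem:cross}, the path leaves $\bigcup\cI$ by time $\bar\tau\wedge\Theta$ with probability at most $2\delta$. In case (ii), let $\cI$ be the given cover. In both cases let $w^{\rm in}$ be the envelope of $\cI$. By Lemma~\ref{lem:env} and \eqref{eq:local}, $\cG_{w^{\rm in}}(0,\bar\tau)$ fails with probability at most $C/N$.

For $|b|\le H$, build $w^b$ from the leftmost cell of $a_1(\cdot,b)$ containing $b$ and up to $k$ cells on each side. Put $w^b=0$ for other $b$. Condition on $\{\bar\tau<\Theta\}$ and on the finitely many possibilities for the rate and the cell at $b=\bar B$. The process $P_{\bar\tau+\cdot}$ still satisfies part 1 of Assumption~\ref{ass} and is independent of $E^b$. The same two lemmas and \eqref{eq:local} show that $\cG_{w^{\bar B}}(\bar\tau,\bar\nu)$ fails with probability at most $C/N$.
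\end{proof}

For a functional $F$ of the signal, with values $F^1,\dots,F^n$ on $n$ independent copies, write $\D_nF=n^{-1}\sum_iF^i-\E F$.

\begin{proposition}\label{prop:core}
Let $1\le n\le N$, and let $Y$ be a measurable process with $|Y|\le1$ that does not depend on the seeds. Consider any countable family of triples $(a_0,a_1,f)$, with $(a_0,a_1)$ tame and $f:\R^2\to[-1,1]$ Borel. Then
\[
\E\sup\big|\D_n\,\E^\circ[Y_{\bar\tau}f(P_{\bar\nu},\bar B)]\big|\le C\Lambda^{19/2}n^{-1/2}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:core}. \end{proof}

We can now prove the upper bound for the round trip.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $M\ge1$ and $N\ge1$,
\[
\E\sup_{u\in\cU_M}\big|\widehat J_N(u)-J_Q(u)\big|\le C\Lambda^{11}\,r_{N,M}(\lambda).
\]
Consequently, if $\hat u$ maximizes $\widehat J_N$ to within $1/N$, then $\E[\sup_{\cU_M}J_Q-J_Q(\hat u)]\le C\Lambda^{11}r_{N,M}(\lambda)$.
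\end{theorem}
\begin{proof}
By \eqref{eq:local} we may assume $|G|\le CH$. Put $a_0=\alpha+\rho$ and $a_1=\beta+\rho$. Comparing the densities of $(\tau,\nu)$ and $(\bar\tau,\bar\nu)$ given the path, we get
\[
\Phi^u=\E^\circ f(P_{\bar\nu},\bar B),\qquad f(p,b)=G(p,b)\frac{\alpha(b)\beta(p,b)}{a_0(b)a_1(p,b)}.
\]
Let $N_j$ be the number of paths that start in $\Delta_j$, and let $\widehat J^j$ be their backtest. Let $J^j$ be the value under $Q(\cdot\mid P_0\in\Delta_j)$. Then
\[
\widehat J_N-J_Q=\sum_j\frac{N_j}N(\widehat J^j-J^j)+\sum_j\Big(\frac{N_j}N-\lambda_j\Big)J^j.
\]
Given the starting bins, the paths in bin $j$ are independent with the conditional law. Every pair is tame for that law by Lemma~\ref{lem:tame}(i). Proposition~\ref{prop:core} therefore bounds the expected supremum of the first sum by $CH\Lambda^{19/2}\sum_j\E\sqrt{N_j}/N$. Both $\E\sqrt{N_j}/N$ and $\frac12\E|N_j/N-\lambda_j|$ are at most $\min\{\lambda_j,\sqrt{\lambda_j/N}\}$. Since $|J^j|\le CH$ and $\delta\le r$, the first claim follows. The regret of $\hat u$ is at most twice the uniform error plus $1/N$.
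\end{proof}

\begin{remark}
Records of length $2\rho^{-1}\ln N$ suffice, since by \eqref{eq:exit} later sales contribute only $O(1/N)$. Continuous recording and dimension one are essential, however. If the time integrals are replaced by Riemann sums, or if the signal is a planar Brownian motion, the observed prices form a Lebesgue null set. Setting $\alpha=0$ off that set leaves the backtest unchanged and makes the true value zero.
\end{remark}

\subsection{Comparison with one-off stopping}

In a one-off problem no price is stored, and the polynomial dependence on $M$ disappears.

\begin{theorem}\label{thm:oneoff}
Let parts 1 and 2 of Assumption~\ref{ass} hold, and let $g$ be monotone with $|g(x)|\le K(1+|x|)$. Then, with the supremum taken over all Borel $\alpha:\R\to[0,M]$,
\[
\E\sup_\alpha\big|\D_N\,\E^\circ[e^{-\rho\tau}g(P_\tau)\1_{\{\tau<\infty\}}]\big|\le C\Lambda^{14}N^{-1/2}.
\]
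\end{theorem}
\begin{proof} See Appendix~\ref{app:oneoff}. \end{proof}

\section{Lower bounds for all learning algorithms}\label{sec:lower}

\subsection{A family of perturbed Brownian signals}

A learning algorithm is a measurable, possibly randomized, rule that maps $N$ paths to a policy $\hat u\in\cU_M$. It may use $G$, $\lambda$, $K$ and $\rho$. The minimax regret is
\[
\mathfrak R_{N,M}(\lambda)=\inf_{\hat u}\sup_{Q\in\mathcal Q(\lambda)}\E\Big[\sup_{u\in\cU_M}J_Q(u)-J_Q(\hat u)\Big].
\]
Let $\phi=\sqrt{2\rho}$ and take $G(p,b)=g(p-b)$, where
\begin{equation}\label{eq:g}
g(y)=\begin{cases}
e^y-1,&y\le0,\\ ye^{\phi y},&0\le y\le1,\\ e^{\phi y},&1\le y\le3,\\ e^{3\phi}\big(2-e^{-\phi(y-3)}\big),&y\ge3.
\end{cases}
\end{equation}
This utility is bounded, Lipschitz and strictly increasing, with $g(0)=0$ and $g(y)\le e^{\phi y}$. Write $\|g\|$ for its supremum norm. Constants in this section depend only on $\rho$.

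Under the reference law $Q_0$, let $X=P-P_0$ be a standard Brownian motion independent of $P_0$. Expectations in this section are under $Q_0$ unless stated otherwise. Let $T_y$ be the hitting time of $y$ by $X$, and let $T^\dagger$ be the first time after $T_1$ at which $X\in\{0,2\}$. Then $\xi=X_{T^\dagger}-1$ is a fair sign, independent of the path up to $T_1$.

For a function $\vartheta$ of the path up to $T_1$ with $|\vartheta|\le1/2$, define
\[
dQ_\vartheta=(1+\vartheta\xi)\,dQ_0.
\]
By Girsanov's theorem, under $Q_\vartheta$ the signal has unit volatility and drift $\vartheta/(1+\vartheta(X_t-1))$ on $[T_1,T^\dagger)$, with zero drift at other times. The drift is bounded by $1$, so $Q_\vartheta\in\mathcal Q(\lambda)$. Write $J_\vartheta=J_{Q_\vartheta}$. Since $e^{\phi X_t-\rho t}$ is a positive martingale under $Q_0$ and $\tau\ge E^a/M$, every policy satisfies
\begin{equation}\label{eq:J0}
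J_0(u)\le\E e^{-\rho\tau}\le\frac M{M+\rho},\qquad J_\vartheta(u)=J_0(u)+\E[\vartheta\xi\Phi^u].
\end{equation}

For $i=1,2$, \emph{exit rule $i$} is $\beta(p,b)=M\1_{\{p-b\ge i\}}$. Given an entry rule with $\tau<\infty$, let $Z_i$ be the discounted payoff under exit rule $i$, before averaging over the seeds. Let $(\cF_t)$ be generated by $P$ and $E^a$. The two exit rules are almost tied under $Q_0$, and the sign of $\vartheta$ breaks the tie.

\begin{lemma}\label{lem:tie}
\begin{enumerate}
\item[(a)] $\big|\E[Z_i\mid\cF_\tau]-e^{-\rho\tau}\big|\le4\|g\|e^{-\sqrt{2M}}$ for $i=1,2$.
\item[(b)] Let $M\to\infty$, and suppose that the entry times are bounded by stopping times $S_M$ that tend to $0$ in probability. Then $\E[\xi Z_1\mid\cF_{S_M}]\to0$ and $\E[\xi Z_2\mid\cF_{S_M}]\to d:=\tanh\phi$ in $L^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X'=P_{\tau+\cdot}-B$. Until $X'$ reaches $3$, the process $\cosh(\sqrt{2M}(X'_t-2)^+)$, set to zero at the sale, is a supermartingale. So $X'$ reaches $3$ before the sale with probability at most $2e^{-\sqrt{2M}}$. Stop the martingale $e^{\phi X'_t-\rho t}$ at the earlier of these two times. Its terminal value has mean $1$, and it equals $e^{\rho\tau}Z_i$ unless $3$ is reached first. Both variables are bounded by $\|g\|$.

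(b) The path exceeds the level $i$ immediately after $T_i$. Hence $Z_i\to e^{i\phi-\rho T_i}$ in probability, and boundedly. By Blumenthal's zero--one law the conditional expectations converge to $\E[\xi e^{i\phi-\rho T_i}]$. This is zero for $i=1$. For $i=2$, we use $\E e^{-\rho T_y}=e^{-\phi y}$ and the fact that $T^\dagger-T_1$ is independent of $\xi$, with $\E e^{-\rho(T^\dagger-T_1)}=1/\cosh\phi$. The strong Markov property gives the limit
\[
e^{2\phi}\cdot e^{-\phi}\cdot\frac1{\cosh\phi}\cdot\frac{1-e^{-2\phi}}2=\tanh\phi.\qedhere
\]
\end{proof}

\subsection{Minimax regret}

\begin{theorem}\label{thm:lower}
For the utility \eqref{eq:g}, there are $c,C_0>0$ depending only on $\rho$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $\lambda$ on $[-K,K]$ and all $M\ge C_0\ln^2(3N)$, we have $\mathfrak R_{N,M}(\lambda)\ge c\,r_{N,M}(\lambda)$.
\item[(b)] If $\lambda$ is a point mass and $M\ge C_0N^2$, then $\mathfrak R_{N,M}(\lambda)\ge c\min\{1,\sqrt{\ln M/N}\}$.
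\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $v=(v_j)$ be independent fair signs. For $\lambda_j>0$ put
\[
\varepsilon_j=c_0\min\{1,(N\lambda_j)^{-1/2}\},\qquad c_0=\frac d{32\|g\|},
\]
so that $\sum_j\varepsilon_j\lambda_j=c_0r$. Let $\vartheta_v=\varepsilon_jv_j$ on $\{P_0\in\Delta_j\}$.

Consider the policy $u_v$ with $\alpha\equiv M$. For $B\in\Delta_j$ it uses exit rule $2$ if $v_j=1$, and exit rule $1$ otherwise. On that event its payoff is $\frac12(Z_1+Z_2)+\frac12v_j(Z_2-Z_1)$. Averaging \eqref{eq:J0} over $v$ and using Lemma~\ref{lem:tie}(a), we obtain
\[
\E_vJ_{\vartheta_v}(u_v)\ge\frac M{M+\rho}-4\|g\|e^{-\sqrt{2M}}+\frac12\sum_j\varepsilon_j\,\E\big[\1_{\{P_0,B\in\Delta_j\}}\xi(Z_2-Z_1)\big].
\]
The increment $B-P_0$ has the Laplace law with parameter $\sqrt{2M}$. So, given $P_0\in\Delta_j$, the entry price lies in $\Delta_j$ with probability at least $\frac12(1-e^{-\sqrt2})>\frac13$. Apply Lemma~\ref{lem:tie}(b) with $S_M=\tau$. By translation invariance its error does not depend on $P_0$. For $M$ above a constant, the last expectation is therefore at least $\lambda_jd/4$, and
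\begin{equation}\label{eq:oracle}
\E_vJ_{\vartheta_v}(u_v)\ge\frac M{M+\rho}-4\|g\|e^{-\sqrt{2M}}+\frac{c_0d}8\,r.
\end{equation}

Now take any algorithm. Put $\Gamma_j(u)=\E[\1_{\{P_0\in\Delta_j\}}\xi\Phi^u]$, so $|\Gamma_j|\le\lambda_j\|g\|$. By \eqref{eq:J0},
\[
J_{\vartheta_v}(\hat u)\le\frac M{M+\rho}+\sum_j\varepsilon_jv_j\Gamma_j(\hat u).
\]
The laws of the sample under two sign vectors that differ only at $j$ have relative entropy
\[
N\lambda_j\varepsilon_j\ln\frac{1+\varepsilon_j}{1-\varepsilon_j}\le4N\lambda_j\varepsilon_j^2\le4c_0^2.
\]
By Pinsker's inequality their total variation distance is at most $\sqrt2c_0$. Hence the mean of $v_j\Gamma_j(\hat u)$, over $v$ and the sample, is at most $\sqrt2c_0\lambda_j\|g\|\le\lambda_jd/16$. Comparing with \eqref{eq:oracle}, the average regret is at least $c_0dr/16-4\|g\|e^{-\sqrt{2M}}$. Since $r\ge N^{-1/2}$, the claim follows for large $C_0$.

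(b) Put $h=M^{-1/2}$ and $n=\lfloor M^{1/4}\rfloor$. For large $C_0$ we have $n\ge3$ and $(n+1)h\le1$. For $1\le l\le n$, let $\varsigma_l=1$ if after $T_{lh}$ the process $X$ reaches $(l+1)h$ before $(l-1)h$, and let $\varsigma_l=-1$ otherwise. These are independent fair signs determined by time $T_1$. Take $\vartheta_l=\varepsilon\varsigma_l$, where $\varepsilon=\frac12\min\{1,\sqrt{\ln n/N}\}$.

Let $u_l$ enter at rate $M\1_{\{X_t\ge lh\}}$. It uses exit rule $2$ on $A=\{X_\tau>(l+1)h\}$ and exit rule $1$ otherwise. This is a feedback policy because $P_0$ is deterministic. Solving the linear equation for the Laplace transform of $\tau$ gives
\[
\E e^{-\rho\tau}=e^{-\phi lh}\Big(1-\sqrt{\rho/(\rho+M)}\Big)\ge1-CM^{-1/4}.
\]
Let $p_-<1/2$ be the probability that $\varsigma_l=-1$ and that no entry occurs before this sign is determined. From $(l-1)h$ the process returns to $lh$ without entry, so $\Pb(A,\varsigma_l=-1)=p_-\Pb(A)$. Thus
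\[
c_1:=\E[\varsigma_l\1_A]=(1-2p_-)\Pb(A)>0,
\]
and by scaling $c_1$ does not depend on $M$ or $l$. Apply Lemma~\ref{lem:tie} with $S_M=\tau\vee T_{(l+1)h}$, along an arbitrary sequence $l=l_M\le n$. For large $M$ and all $l$, it gives
\[
J_{\vartheta_l}(u_l)\ge1-CM^{-1/4}+\varepsilon c_1d/2.
\]

For any algorithm, $J_{\vartheta_l}(\hat u)\le1+\varepsilon\Gamma'_l(\hat u)$, where $\Gamma'_l(u)=\E[\varsigma_l\xi\Phi^u]$. The variables $\varsigma_l\xi$ are orthonormal, so $\sum_l\Gamma'_l(u)^2\le\|g\|^2$. The likelihood ratio of the sample under $Q_{\vartheta_l}$ has second moment $(1+\varepsilon^2)^N\le n^{1/4}$ under $Q_0$. Let $\E_l$ denote the expectation over a sample from $Q_{\vartheta_l}$. Cauchy--Schwarz gives
\[
\frac1n\sum_l\E_l\Gamma'_l(\hat u)\le n^{1/8}\Big(\frac1n\sum_l\E\,\Gamma'_l(\hat u)^2\Big)^{1/2}\le\|g\|n^{-3/8}.
\]
The average regret is thus at least $\varepsilon(c_1d/2-\|g\|n^{-3/8})-CM^{-1/4}$. Since $\varepsilon\ge\frac12N^{-1/2}$ and $M\ge C_0N^2$, this exceeds $c\varepsilon$ for large $C_0$.
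\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower}(a) combine as follows.

\begin{corollary}
Take the utility \eqref{eq:g} and $K\ge\|g\|$, and let $\lambda$ have a density on $[-K,K]$ bounded by $K$. For $M\ge C_0\ln^2(3N)$,
\[
c\min\{1,M^{1/4}N^{-1/2}\}\le\mathfrak R_{N,M}(\lambda)\le C\ln^{11}(3MN)\,M^{1/4}N^{-1/2},
\]
where $c$ and $C$ depend only on $K$ and $\rho$.
\end{corollary}

\begin{remark}
The lower bounds use only \eqref{eq:J0} and $|\Phi^{\hat u}|\le\|g\|$ from the learner's output. They therefore persist if the learner may return path-dependent intensities bounded by $M$. Part (b) shows that the logarithmic factor in Theorem~\ref{thm:upper} cannot be removed altogether. It also shows that without a cap, uniform learning fails even from a known starting price.
\end{remark}

\section{A pairs-trading example}\label{sec:OU}

\subsection{Model setup}

The signals of Section~\ref{sec:lower} are not Markov, and an algorithm that exploits a known Markov structure may do better. We now show that direct maximization of the backtest has the same threshold in the example of \citet{ZTZ}. Let
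\[
dP_t=\theta(\bar p-P_t)dt+\sigma\,dW_t,\qquad G(p,b)=g(p-b),\qquad g(y)=U(y-\Psi-R),
\]
with $\theta,\sigma>0$ and $\Psi+R\ge0$. The utility is $U(x)=x^\varpi$ for $x\ge0$ and $U(x)=-k_0|x|^\varpi$ for $x<0$, where $\varpi\in(0,1]$ and $k_0>0$. Let $V_{\rm orig}(p)$ be the supremum of $\E_p[e^{-\rho\nu}G(P_\nu,P_\tau)\1_{\{\nu<\infty\}}]$ over all stopping times $\tau\le\nu$.

The increasing and decreasing $\rho$-harmonic functions are \citep{LL}
\[
\psi_\pm(x)=\int_0^\infty z^{\rho/\theta-1}\exp\big(\pm\sqrt{2\theta}\,\sigma^{-1}(x-\bar p)z-z^2/2\big)dz.
\]
They are log-convex and grow faster than any exponential at $\pm\infty$, respectively. Put
\[
V_1(b)=\max_{y>\Psi+R}g(y)\frac{\psi_+(b)}{\psi_+(b+y)}.
\]
The logarithm of the maximand has a negative second derivative in $y$, so the maximizer $y^*(b)$ is unique and smooth. Thus $V_1$ is positive and smooth, and it is nonincreasing by log-convexity.

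Selling at $b+y^*(b)$ earns $V_1(b)$, so $V_1$ has at most linear growth. No exit rule earns more, because $g(x-b)\le V_1(b)\psi_+(x)/\psi_+(b)$ for all $x$. Therefore $V_{\rm orig}(p)=\sup_\tau\E_p[e^{-\rho\tau}V_1(P_\tau)]$, and independent randomization does not raise this value. The reward $V_1$ is continuous, and $V_1/\psi_\pm\to0$ at $\pm\infty$. Under these conditions the value function is continuous and the hitting time of the \emph{entry region} $\cE=\{V_{\rm orig}=V_1\}$ is optimal \citep[Section 5]{DK}.

Let $\Pi(p)=\E_p\sup_te^{-\rho t}g(P_t-p)^+$. This is the value of buying at once and then selling with perfect foresight.

\begin{lemma}
We have $\Pi>V_1$ everywhere, and $\cE$ has positive Lebesgue measure.
\end{lemma}
\begin{proof}
The supremum defining $\Pi(p)$ dominates the payoff from selling at $p+y^*(p)$. The domination is strict when the signal then rises by one more unit quickly enough, which has positive probability.

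For the second claim we use the ratio method of \citet{BL}. For each $s>0$, the function $V_1/(\psi_-+s\psi_+)$ attains its maximum at some $b$. Since $e^{-\rho t}(\psi_-+s\psi_+)(P_t)$ is a supermartingale, $b\in\cE$. The first-order condition is
\[
s=\frac{V_1'\psi_--V_1\psi_-'}{V_1\psi_+'-V_1'\psi_+}(b),
\]
and the denominator is positive everywhere. A smooth function thus maps $\cE$ onto a set containing $(0,\infty)$, so $\cE$ is not null.
\end{proof}

\subsection{The threshold for the cap}

\begin{theorem}\label{thm:OU}
Let $\lambda$ have a bounded, compactly supported density, and let $M=M_N\to\infty$. Put $V=\int V_{\rm orig}\,d\lambda$ and $\widehat V_N=\sup_{u\in\cU_M}\widehat J_N(u)$.
\begin{enumerate}
\item[(a)] If $M_N\le N^{2-\varepsilon}$ for some $\varepsilon>0$, then $\widehat V_N\to V$ and $J_Q(\hat u)\to V$ in $L^1$, where $\hat u$ is as in Theorem~\ref{thm:upper}.
\item[(b)] If $M_N/N^2\to\infty$, then
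\[
\liminf_{N\to\infty}\E\widehat V_N\ge V+\int_\cE(\Pi-V_1)\,d\lambda.
\]
The right-hand side exceeds $V$ whenever $\lambda(\cE)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
All payoffs below are dominated by the integrable variable $C\sup_te^{-\rho t}(1+\sup_{s\le t}|P_s|)$.

(a) Let $O$ be an open metric neighborhood of $\cE$, with hitting time $\tau_O$. Take $\alpha=M\1_O$ and $\beta=M\1_{\{p-b\ge y^*(b)\}}$. As $M\to\infty$, $\tau\to\tau_O$ almost surely. The function $y^*$ is continuous, and $P$ exceeds a level immediately after reaching it. So $\nu$ converges to the first passage time of $P_{\tau_O}+y^*(P_{\tau_O})$ after $\tau_O$. The value of the policy therefore tends to $\int V_O\,d\lambda$, where $V_O(p)=\E_p[e^{-\rho\tau_O}V_1(P_{\tau_O})]$.

As $O$ shrinks to the closed set $\cE$, the time $\tau_O$ increases to the hitting time of $\cE$, and $V_O\to V_{\rm orig}$. Hence $\sup_{\cU_M}J_Q\to V$. The error in Theorem~\ref{thm:upper} is $O(N^{-\varepsilon/4}\ln^{11}N)$, which proves (a).

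(b) Choose $s_N$ with $Ns_N\to0$ and $s_N\sqrt{M_N}\to\infty$. Fix $O$ and a finite set $A$ of rationals above $\Psi+R$. Let $T^i_y$ be the first time at which path $i$ has gained $y$, and let $y_i$ maximize $e^{-\rho T^i_y}g(y)$ over $A$.

Use the policy $\alpha=M\1_O$, $\beta=M\1_{\{p-b\ge\hat y(b)\}}$. Here $\hat y(b)=y_i$ for the least $i$ with $P_0^i\in\cE$ and $|b-P_0^i|\le s_N$. If there is no such $i$, then $\hat y(b)=y^*(b)$.

Run this policy on path $i$. Its entry price is independent of the other paths, so it lies within $s_N$ of another starting point with probability $O(Ns_N)\to0$. If $P^i_0\in\cE$, the entry price lies within $s_N$ of $P_0^i$ with probability tending to one, because $s_N\sqrt M\to\infty$. Both estimates are uniform in $i$. Outside an event of vanishing probability, path $i$ is thus sold with target $y_i$ if it starts in $\cE$, and with target $y^*(B)$ otherwise. The convergence argument of (a) gives
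\[
\liminf_N\E\widehat V_N\ge\int_\cE\E_p\max_{y\in A}e^{-\rho T_y}g(y)\,\lambda(dp)+\int_{\cE^c}V_O\,d\lambda.
\]
Let $A$ increase to all rationals above $\Psi+R$. The first integrand increases to $\Pi(p)$. Finally let $O$ shrink to $\cE$, and use $V_{\rm orig}=V_1$ on $\cE$.
\end{proof}

Part (b) concerns the optimal backtest value. It makes no claim about the temporal-difference algorithm of \citet{ZTZ}. That algorithm is covered, like any other, by Theorem~\ref{thm:lower}.

\section{Conclusion}\label{sec:concl}

For scalar nondegenerate signals recorded in continuous time, the intensity cap alone makes the whole feedback class learnable. Its statistical cost is $r_{N,M}(\lambda)$ up to logarithmic factors, which is $M^{1/4}N^{-1/2}$ for initial laws with a bounded density when $M\le N^2$. For such laws, the limit $M\to\infty$ in \citet{ZTZ} can be followed by a model-free learner only while $M=o(N^2)$. The corresponding one-off problem has no polynomial restriction on the cap. We have not optimized the powers of the logarithm, and the correct power for a deterministic start remains open.

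\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:env}}\label{app:env}

Let $q(x)=\E L^x_{\zeta\wedge\Theta}$. Since $\E\zeta\le1/\rho$ and $|\mu|\le\bar\mu$ before $\Theta$, Tanaka's formula shows that $q$ is bounded. Let $I$ be light and take $x<y$ in $I$. Apply Tanaka's formula to $(\cdot-x)^+-(\cdot-y)^+$, which takes values in $[0,|I|]$. This gives
\[
|q(x)-q(y)|\le2|I|+2\bar\mu\,\E\int_0^{\zeta\wedge\Theta}\1_I(P_t)dt\le2|I|+2K^2\bar\mu|I|\sup_Iq\le2|I|+\tfrac12\sup_Iq.
\]
Also
\[
\int aq=\E\int_0^{\zeta\wedge\Theta}a(P_t)\sigma_t^2dt\le K^2,
\]
so $\inf_Iq\le K^2/a(I)$. Since $|I|\le1/a(I)$, we get $\sup_Iq\le(2K^2+4)/a(I)$. Therefore
\[
\E\ell^x_{\zeta\wedge\Theta}\le v:=6K^4/a(I),\qquad x\in I,
\]
for every signal and initial law allowed in the lemma.

We iterate this bound, as in Khas'minskii's lemma. Markov's inequality gives $\Pb(\ell^x_{\zeta\wedge\Theta}>2v)\le1/2$. Let $S_i=\inf\{t:\ell^x_t>2iv\}$ and condition on $\{S_i<\zeta\wedge\Theta\}$. The shifted signal satisfies the same assumptions, and the unused part of the seed is an independent $\mathrm{Exp}(1)$ variable. Hence $\Pb(\ell^x_{\zeta\wedge\Theta}>2iv)\le2^{-i}$, and
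\[
\E(\ell^x_{\zeta\wedge\Theta}-w_I)^+\le Cv\,2^{-w_I/(2v)}.
\]
Here $v\le6K^4/(\rho\epsilon)\le e^{C\Lambda}$ and $w_I/(2v)\ge C_2\Lambda/(12K^4)$. For large $C_2$ the bound is at most $\delta^2/(2H)$, which proves the first claim.

For the second claim, the compensation formula and \eqref{eq:occ} give
\begin{align*}
\Pb\big(\zeta<\Theta,\ P_\zeta\in S,\ \ell_\zeta^{P_\zeta}>w(P_\zeta)\big)
&=\E\int_0^{\zeta\wedge\Theta}a(P_t)\1_{\{P_t\in S,\ \ell_t^{P_t}>w(P_t)\}}dt\\
&=\int_Sa(x)\,\E(\ell^x_{\zeta\wedge\Theta}-w(x))^+dx\le\bar M\delta^2.
\end{align*}
If the path stays in $S$, then $\ell^x_\zeta=0$ for $x\notin S$. By Markov's inequality, the other condition in $\cG_w(0,\zeta)$ then fails with probability at most $\delta$. \qed

\subsection{Proof of Lemma \ref{lem:cross}}\label{app:cross}

Put $m=2K^2\bar\mu$, so that $m\bar h\le1/2$. Let $\psi=1$ on $(-\infty,x]$, and on $[x,x']$ let $\psi$ solve
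\[
\psi''+m\psi'=2K^{-2}a\psi,\qquad\psi(x)=1,\quad\psi'(x)=0.
\]
Set $\chi(z)=e^{m(z-x)}\psi'(z)$. Then $\chi'(z)=2K^{-2}e^{m(z-x)}a(z)\psi(z)$, and both $\psi$ and $\chi$ are nondecreasing. Before $\Theta$, on $[x,x']$,
\[
\tfrac12\sigma_t^2\psi''+\mu_t\psi'\le\tfrac12\sigma_t^2(\psi''+m\psi')\le a\psi.
\]
Thus $\psi(P_t)\1_{\{t<\zeta'\}}$ is a supermartingale from the first visit to $x$ until the next visit to $x'$ or $\Theta$. The probability of visiting $x$ and then $x'$ by time $\zeta'\wedge\Theta$ is at most $1/\psi(x')$.

Group the cells into $k/2$ adjacent pairs. At most $2H/\bar h$ pairs are longer than $\bar h$. Any other pair $[y,y']$ satisfies $(y'-y)\,a([y,y'])>1$, because it is not light. On such a pair,
\[
\psi(y')-\psi(y)\ge e^{-m(y'-x)}\chi(y)(y'-y),\qquad
\chi(y')-\chi(y)\ge2K^{-2}e^{m(y-x)}\psi(y)\,a([y,y']).
\]
The product of these increments is at least $K^{-2}\psi(y)\chi(y)$. So $\psi\chi$ grows by a factor of at least $1+K^{-2}$ across the pair.

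After the first pair, $\psi\chi\ge2K^{-2}\rho\epsilon$. At the right endpoint, $\chi(x')\le4K^{-2}H\bar Me^{2mH}\psi(x')$. Consequently
\[
\psi(x')^2\ge\frac{\rho\epsilon}{2H\bar M}\,e^{-2mH}\,(1+K^{-2})^{k/2-1-2H/\bar h}.
\]
The quantities $mH$, $H/\bar h$ and $\ln(H\bar M/\epsilon)$ are all at most $C\Lambda^2$. Hence $\psi(x')\ge2/\delta$ for large $C_3$. The reflected argument handles the opposite order of visits. \qed

\subsection{Proof of Proposition \ref{prop:core}}\label{app:core}

Write $\langle a,\ell\rangle=\int a(x)\ell^xdx$. We first estimate a kernel at fixed entry and exit prices, then integrate over those prices, and finally remove the restriction to good events.

\medskip\noindent\textbf{Step 1: fixed prices.}
Fix $w,w'\in\cW$ and $b,p$ with $w(b)w'(p)>0$. Define a random measure on $\{s<t\}$ by
\[
\mathfrak m(ds,dt)=\frac{\1_{\cG_w(0,s)}\1_{\cG_{w'}(s,t)}}{w(b)w'(p)}\,d\ell^b_s\,d\ell^p_t.
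\]
By the first condition in each of the two events, its total mass $|\mathfrak m|$ is at most $1$. For rates $a,a'$ put
\[
X(a,a')=\int Y_s\exp\big(-\langle a,\ell_{0,s}\rangle-\langle a',\ell_{s,t}\rangle\big)\,\mathfrak m(ds,dt)\in[-1,1].
\]
Let $Z=Z(w,w',b,p)=\sup|\D_nX(a,a')|$. The supremum is over the countably many rates occurring in the given family that satisfy $\int aw\le D$ and $\int a'w'\le D$, and an empty supremum is zero. We claim that
\begin{equation}\label{eq:EZ}
\E Z\le CD\sqrt{\Lambda/n}.
\end{equation}

Let $e_1,\dots,e_n$ be independent fair signs. For path $i$, draw $(s_i,t_i)$ from $\mathfrak m^i/|\mathfrak m^i|$ and set
\[
y_i=|\mathfrak m^i|\,Y^i_{s_i},\qquad z_i=\langle a,\ell^i_{0,s_i}\rangle+\langle a',\ell^i_{s_i,t_i}\rangle.
\]
If $\mathfrak m^i=0$, take $s_i=t_i=0$. Symmetrization and Jensen's inequality give $\E Z\le\frac2n\E\sup|\sum_ie_iy_ie^{-z_i}|$.

We use the contraction principle \citep[Theorem 4.12]{LT}: if the maps $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then $\E\sup|\sum_ie_i\varphi_i(z_i)|\le2\,\E\sup|\sum_ie_iz_i|$ over any bounded set of vectors $z$. Taking $\varphi_i(z)=y_i(e^{-z^+}-1)$, we obtain
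\[
\E Z\le\frac2{\sqrt n}+\frac4n\,\E\sup\Big|\sum_ie_iz_i\Big|.
\]

The last sum is linear in the rates. On $\{w>0\}$ put $\omega_i(x)=\min\{1,\ell^{i,x}_{0,s_i}/w(x)\}$. By the second condition in $\cG_w$, for every $z>0$,
\[
\Big|\sum_ie_i\langle a,\ell^i_{0,s_i}\rangle\Big|\le n\bar M\delta+Dz+\bar M\int w(x)\Big(\Big|\sum_ie_i\omega_i(x)\Big|-z\Big)^+dx.
\]
The right-hand side does not depend on $a$. By Hoeffding's inequality, the positive part has mean at most $C\sqrt n\,e^{-z^2/(2n)}$. Choose $z=C\sqrt{n\Lambda}$ with $C$ large, and use \eqref{eq:W} and $n\bar M\delta\le C$. The right-hand side then has mean at most $CD\sqrt{n\Lambda}$. The term with $a'$ is treated in the same way, and \eqref{eq:EZ} follows.

\medskip\noindent\textbf{Step 2: integration over prices.}
Changing one path changes $Z$ by at most $2/n$. The bounded differences inequality gives $\Pb(Z>\E Z+z)\le e^{-nz^2/2}$. For $z_*=C'D\sqrt{\Lambda/n}$ with $C'$ large, it follows that
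\begin{equation}\label{eq:tail}
\E(Z-z_*)^+\le Cn^{-1/2}e^{-C'^2D^2\Lambda/8}.
\end{equation}

For each triple, fix envelopes that witness tameness. They do not depend on the sample. Let $F=\E^\circ[Y_{\bar\tau}f(P_{\bar\nu},\bar B)]$. Let $F^\flat$ be the same expectation restricted to $\cG_{w^{\rm in}}(0,\bar\tau)\cap\cG_{w^{\bar B}}(\bar\tau,\bar\nu)$. Write out the density of $(\bar\tau,\bar\nu)$ given the path and apply \eqref{eq:occ} twice:
\[
F^\flat=\iint f(p,b)\,a_0(b)w^{\rm in}(b)\,a_1(p,b)w^b(p)\,X\big(a_0,a_1(\cdot,b)\big)\,dp\,db.
\]
Here $X$ is the kernel of Step 1 for $(w^{\rm in},w^b,b,p)$. Points where an envelope vanishes contribute nothing. The weights $a_0w^{\rm in}a_1w^b$ have total mass at most $D^2$. Therefore, simultaneously for all triples,
\[
|\D_nF^\flat|\le D^2z_*+\bar M^2\sum_{w,w'\in\cW}\iint w(b)w'(p)\big(Z(w,w',b,p)-z_*\big)^+dp\,db.
\]
By \eqref{eq:W} and \eqref{eq:tail}, the second term has mean at most $Cn^{-1/2}$ when $C'$ is large. Hence
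\begin{equation}\label{eq:flat}
\E\sup|\D_nF^\flat|\le CD^3\sqrt{\Lambda/n}\le C\Lambda^{19/2}n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: the remaining mass.}
Let $F_1^\flat$ be $F^\flat$ in the case $Y=f=1$. On every path, $|F-F^\flat|\le1-F_1^\flat$. Tameness gives $\E(1-F_1^\flat)\le C_4/N$. Thus
\[
|\D_n(F-F^\flat)|\le2C_4/N+|\D_nF_1^\flat|.
\]
Applying \eqref{eq:flat} to $F_1^\flat$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oneoff}}\label{app:oneoff}

Put $a=\alpha+\rho$ and let $\zeta$ be its stopping time.

\medskip\noindent\textbf{Step 1: functionals attached to one level.}
Fix $y\in[-H,H]$. Suppose that $|Y|\le1$ and that $Y_t=0$ before the first visit to $y$. We claim that
\begin{equation}\label{eq:anchor}
\E\sup_a|\D_N\E^\circ Y_\zeta|\le C\Lambda^{19/2}N^{-1/2}.
\end{equation}
Let $S=S(a)$ be the union of a cell containing $y$ and up to $k$ cells on each side. Let $a'$ equal $a$ on $S$ and $\rho$ elsewhere, and let $\zeta'\ge\zeta$ be its stopping time. The interval $[-H,H]$ is covered by at most $2k+3+2H/\bar h\le4k$ intervals that are light for $a'$. By Lemma~\ref{lem:tame}(ii), the pair $(a',\rho)$ is tame.

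Let $Y^S_t$ be the indicator that the path has visited both $y$ and the complement of $S$ by time $t$. If $Y^S_{\zeta'}=0$, then either $Y_\zeta=Y_{\zeta'}=0$ or $\zeta=\zeta'$. Hence $|Y_\zeta-Y_{\zeta'}|\le2Y^S_{\zeta'}$. Lemma~\ref{lem:cross} and \eqref{eq:local} give $\E Y^S_{\zeta'}\le3\delta$. So
\[
|\D_N\E^\circ Y_\zeta|\le|\D_N\E^\circ Y_{\zeta'}|+2|\D_N\E^\circ Y^S_{\zeta'}|+12\delta.
\]
Proposition~\ref{prop:core} bounds the expected supremum of the first term. It also bounds that of the second term over all $a$ with a given $S(a)$. There are at most $e^{C\Lambda}$ possible sets $S$. By the bounded differences inequality, maximizing over them adds at most $C\sqrt{\Lambda/N}$. This proves \eqref{eq:anchor}.

\medskip\noindent\textbf{Step 2: decomposition of the reward.}
By \eqref{eq:local} we may replace $g$ with $g_H=g\1_{[-H,H]}$. Since $\alpha=a-\rho$,
\[
\E^\circ\big[e^{-\rho\tau}g_H(P_\tau)\1_{\{\tau<\infty\}}\big]
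=g_H(P_0)+\E^\circ\big[g_H(P_\zeta)-g_H(P_0)\big]-\rho\int g_H(y)\,\E^\circ\ell^y_\zeta\,dy.
\]
The first term does not depend on $\alpha$ and contributes at most $CN^{-1/2}$.

The function $g_H$ has total variation at most $CH$. It is therefore a signed mixture, of total weight at most $CH$, of indicators of open or closed half-lines $A$ with endpoints in $[-H,H]$. The estimate \eqref{eq:anchor} applies to each process $\1_A(P_t)-\1_A(P_0)$. So the second term contributes at most $C\Lambda^{21/2}N^{-1/2}$.

For the third term, put $z_0=2C_2\Lambda/(\rho\bar h)\le C\Lambda^2$. Apply \eqref{eq:anchor} to $\min\{\ell^y_t/z_0,1\}$ and integrate in $y$. The truncated local times contribute at most $CH^2z_0\Lambda^{19/2}N^{-1/2}\le C\Lambda^{14}N^{-1/2}$.

It remains to bound the excess over $z_0$. For every $a$ we have $\zeta\le\zeta_\rho:=E^a/\rho$. Apply Lemma~\ref{lem:env} to the constant rate $\rho$ and the partition into intervals of length $\bar h$, whose heights $w_I$ are at most $z_0$. Together with \eqref{eq:local}, this gives
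\[
\int_{-H}^H\E(\ell^y_{\zeta_\rho}-z_0)^+dy\le\delta^2+\E(\zeta_\rho-\Theta)^+\le\delta^2+\delta/\rho.
\]
The excess thus contributes at most $CH\delta$, uniformly in $a$. \qed

\end{document}
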